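# The cost of separating path elimination constraints for multi-depot routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Formulations of multi-depot routing problems need constraints that bring every vehicle back to its own depot. The multi-cut constraints (MCCs) of Bektaş, Gouveia and Santos are separated with one maximum flow per depot, against one per pair of clients for the older chain barring constraints. This paper shows that, under the Strong Exponential Time Hypothesis (SETH), the worst-case ranking is the opposite one. Consider $n$ nodes, $p$ depots and a point with $m$ nonzero arc variables. Under SETH, for every fixed $k\ge1$ and $\varepsilon>0$, the MCCs involving $k$ depots cannot be separated in time $O((p^km)^{1-\varepsilon})$. The known procedure is therefore essentially optimal on sparse points. Under the same hypothesis, no valid family that implies the basic MCCs can be separated in time $O(m^{9/8-\varepsilon})$. In contrast, a randomized algorithm separates the chain barring constraints exactly in $O(m\log^3n)$ operations at any point that satisfies the degree and subtour elimination constraints.

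**Keywords:** multi-depot routing; path elimination; separation; conditional lower bounds; arborescence packing.

## 1 Introduction

In a multi-depot routing problem, clients are served on circuits that each contain exactly one depot. A formulation in arc variables must exclude circuits without a depot, which is the role of subtour elimination constraints. It must also exclude paths that join two different depots, which is the role of path elimination constraints. The usual families of both kinds are exponentially large, so their value in a branch-and-cut algorithm depends on how quickly a violated member can be found.

The oldest path elimination constraints are the chain barring constraints (CBCs) of Laporte et al. (1983, 1986). We use this name for the improved version of Benavent & Martínez-Sykora (2013). The fastest exact separation procedure that we know for them follows Belenguer et al. (2011) and computes a maximum flow for every pair of clients. More recent work on the problem includes compact formulations (Bektaş et al. 2020) and further inequalities for asymmetric costs (uit het Broek et al. 2021).

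The work closest to ours is that of Bektaş et al. (2017), who introduce the multi-cut constraints. The members of this family that involve $k$ depots, called $k$-MCCs, are separated with one maximum flow per set of $k$ depots, and the 1-MCCs already give a valid formulation. The authors present the lower cost of separating the 1-MCCs as an advantage over the CBCs, while cautioning that specialized routines might alter the comparison. They also note that faster procedures for $k>1$ may be needed.

For general directed networks, Abboud et al. (2018) and Krauthgamer & Trabelsi (2018) show under SETH that computing many maximum flow values is essentially as expensive as computing them one at a time. Their networks are not fractional routing solutions. In our setting every client has in-degree and out-degree one, the subtour constraints hold, and only a yes/no answer is required. These restrictions matter, since they are what allows us to dispense with all the maximum flows for the CBCs.

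This paper makes three contributions, where $m$ is the number of nonzero arc variables.

(i) Under SETH, the $k$-MCCs require time $(p^km)^{1-o(1)}$ for every fixed $k$. This holds even at sparse points that satisfy the subtour constraints, the CBCs and all MCCs with fewer depots (Proposition 1).

(ii) Under SETH, every valid family that implies the 1-MCCs requires time $m^{9/8-o(1)}$. The same bound holds for the 1-MCCs at half-integral points (Proposition 2).

(iii) Unconditionally, at a point that satisfies the degree and subtour constraints, a most violated CBC can be found with high probability in $O(m\log^3n)$ operations (Proposition 3).

For $p=\Theta(n)$ and $m=n^{1+o(1)}$, the earlier procedures take roughly $n^2$ time for the 1-MCCs and $n^3$ for the CBCs. Under SETH, the correct exponents are 2 and 1.

## 2 Path Elimination Constraints

The node set $V$, with $|V|=n$, consists of a set $D$ of $p$ depots and a set $C$ of clients. There is an arc for every ordered pair of distinct nodes that are not both depots. A feasible solution is a set of disjoint circuits, or routes, that covers $C$ and has exactly one depot on each circuit. The variable $x_{ij}$ indicates the use of arc $(i,j)$, and $y_d$ the use of depot $d$.

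We write $x(S_1,S_2)$ for the sum of $x$ over the arcs from $S_1$ to $S_2$, and $x(S)$ for $x(S,S)$. We also put $u_{ij}=x_{ij}+x_{ji}$ and $u(S_1,S_2)=x(S_1,S_2)+x(S_2,S_1)$. The degree and subtour elimination constraints are

$$x(d,C)=x(C,d)=y_d\qquad\forall d\in D,\tag{1}$$

$$x(i,V)=x(V,i)=1\qquad\forall i\in C,\tag{2}$$

$$x(S)\le|S|-1\qquad\forall S\subseteq C,\ S\ne\emptyset.\tag{3}$$

The $k$-MCCs are

$$x(C\setminus S,D')+x(C\setminus S,S)+x(D',S)\ge\sum_{d\in D'}y_d\qquad\forall S\subseteq C,\ D'\subseteq D,\ |D'|=k.\tag{4}$$

Under (1), the slack of (4) is

$$\sigma_x(D',S)=x(C\setminus S,S)+x(D',S)-x(S,D').\tag{5}$$

The CBCs are defined for every $D'\subseteq D$ and all distinct clients $i,j$:

$$u(D\setminus D',i)+2x(S)+u(j,D')\le2|S|-1\qquad\forall S\subseteq C:\ i,j\in S,\ |S|\ge3,\tag{6}$$

$$u(D\setminus D',i)+3u_{ij}+u(j,D')\le4.\tag{7}$$

We use two facts from Bektaş et al. (2017). First, (4), (6) and (7) are valid; they are inequalities (23), (30) and (31) of that paper. Second, the 1-MCCs of depot $d$ hold if and only if $y_d$ units of flow can be sent from $d$ back to $d$, through clients only, within the capacities $x$. Any shortfall in this flow equals the largest violation.

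A point is a vector $x\ge0$, given as the list of its $m$ nonzero entries. Let $\mathcal Q$ be the convex hull of the feasible solutions that use every depot. All points in our lower bounds have $y_d=1$ for every $d$, so the bounds apply whether or not depots may be left unused.

We use the randomized form of SETH (Impagliazzo & Paturi 2001). It states that for every $\varepsilon>0$ there is a clause width for which no bounded-error algorithm decides the satisfiability of CNF formulas on $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$. For a fixed width, the number $\ell$ of clauses is polynomial in $\nu$. Other notation is local to the construction in which it appears.

## 3 Lower Bounds for the Multi-cut Constraints

### 3.1 Enumerating the depot subsets is essentially optimal

A maximum flow with polynomially bounded integer capacities can be computed in time $m^{1+o(1)}$ (Chen et al. 2022). If the entries of $x$ have a polynomially bounded common denominator, the procedure of Bektaş et al. (2017) therefore separates the $k$-MCCs in time $p^km^{1+o(1)}$. In this section we prove a matching lower bound.

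#### 3.1.1 From cuts to fractional routes

Let $\Gamma$ be an undirected graph with positive integer edge weights $\omega$ and at least one edge. Its nodes are a set $U$ and a *chain* $1,\dots,N$, with $N\ge2$, and every edge has at least one end in $U$. Write $\operatorname{cut}(Y)$ for the weight of the edges with exactly one end in $Y$.

Let $b_q\in\mathbb Z^U$, $q\in Q$, be vectors such that $\sum_qb_q=0$ and the entries of each $b_q$ sum to zero. Put $b_q(Y)=\sum_{v\in Y\cap U}b_q(v)$ and $\Lambda=\sum_e\omega_e+\sum_{q,v}|b_q(v)|$. Prefixes and suffixes of the chain may be empty.

**Lemma 1.** *In linear time one can construct an instance with $2|U|+2|Q|+N$ clients and with depots $d_0$ and $d_e$, $e\in U\cup Q$, together with a point $x$ whose entries are multiples of $1/(8\Lambda)$, such that:*

*(a) $x$ satisfies (1)–(3), (6) and (7), with $y=1$.*

*(b) If $\sigma_x(D',S)<0$, then $|S|\ge2$ and some node set $Y$ of $\Gamma$ satisfies*

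$$\sum_{q\in Q:\,d_q\in D'}b_q(Y)>\operatorname{cut}(Y).\tag{8}$$

*(c) If $d_0\notin D'$, then some MCC for $D'$ is violated if and only if (8) holds for a set $Y$ that meets the chain in a prefix.*

*Proof.* The clients are the chain nodes and two nodes $e',e''$ for each $e\in U\cup Q$. For a chain node $w$, put $w'=w$. Let $R$ be the solution with the routes $(d_e,e',e'',d_e)$ and $(d_0,1,\dots,N,d_0)$. We modify it in two ways.

- For an edge $vw$ of $\Gamma$, written with $v\in U$, the solution $R_{vw}$ removes $w'$ from its route and inserts it between $v'$ and $v''$.
- For $b_q(v)\ne0$, the solution $R_{qv}$ exchanges the depots $d_q$ and $d_v$.

All these solutions are feasible and use every depot. A bar denotes the average of the incidence vectors of a solution and of the solution obtained by reversing every route except that of $d_0$. With $\delta=1/(4\Lambda)$, define

$$\hat x=\bar R+\delta\sum_{vw}\omega_{vw}(\bar R_{vw}-\bar R)+\delta\sum_{q,v}|b_q(v)|(\bar R_{qv}-\bar R).$$

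This is a convex combination of points of $\mathcal Q$ in which $\bar R$ has weight $3/4$. Each difference has $O(1)$ nonzero entries. Obtain $x$ from $\hat x$ by adding $\delta b_q(v)/2$ on arc $(v',d_q)$ and subtracting the same amount on arc $(d_q,v')$, for all $q$ and $v$.

The term $\bar R_{qv}$ places $\delta|b_q(v)|/2$ on both arcs, so $x\ge0$. The two zero-sum conditions on the vectors preserve (1) and (2). Moreover, $x$ and $\hat x$ have the same $u$. Since (3), (6) and (7) depend only on $u$, part (a) follows.

The slack (5) is linear in $x$, and we evaluate it route by route. A route averaged with its reversal contributes one half for each pair of consecutive clients that $S$ separates. The route of $d_0$ contributes the number of $\tau$ with $\tau\notin S$, $\tau+1\in S$ if $d_0\notin D'$, and the number with $\tau\in S$, $\tau+1\notin S$ if $d_0\in D'$.

Hence $\sigma_{\bar R}(D',S)$ is either zero or at least $1/2$. In the latter case $\sigma_x(D',S)\ge3/8-\delta\Lambda>0$, because the slack is nonnegative on $\mathcal Q$. The former case occurs exactly when $S$ separates no pair $e',e''$ and meets the chain in a prefix (if $d_0\notin D'$) or a suffix (if $d_0\in D'$).

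For such an $S$, let $Y$ be the set of nodes $w$ of $\Gamma$ with $w'\in S$. The slack at $\bar R_{qv}$ is zero. The slack at $\bar R_{vw}$ is one if $Y$ separates $v$ from $w$, and zero otherwise, since the shortened route still contributes zero. Therefore

$$\sigma_x(D',S)=\delta\Big(\operatorname{cut}(Y)-\sum_{q\in Q:\,d_q\in D'}b_q(Y)\Big).$$

When $d_0\notin D'$, every $Y$ that meets the chain in a prefix arises in this way. Finally, (8) forces $Y\cap U\neq\emptyset$, and so $|S|\ge2$. This proves (b) and (c). $\square$

#### 3.1.2 From formulas to cuts

We split the variables of a formula into groups, as in Williams (2005). Each of $k$ depots selects an assignment to one group, and a prefix of the chain selects an assignment to the remaining variables. To evaluate the formula, we use the classical representation of quadratic functions by cuts (Picard & Ratliff 1975).

**Proposition 1.** *Fix an integer $k\ge1$, a rational $\alpha\in(0,1]$ and $\varepsilon>0$. Under SETH, no algorithm decides in time $O((p^km)^{1-\varepsilon})$ whether a point satisfies all $k$-MCCs. This remains true for points such that:*

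- *$p=\Theta(n^\alpha)$, $m=n^{1+o(1)}$, and the entries have a common denominator $n^{O(1)}$;*
- *(1)–(3), (6), (7), all MCCs with $|D'|<k$ and all MCCs with $|S|=1$ are satisfied.*

*Proof.* Take a formula of fixed width with clauses $c=1,\dots,\ell$. Form $k$ groups of $\nu_1=\lfloor\alpha\nu/(k\alpha+1)\rfloor$ variables, and a last group with the other $\nu_2=\nu-k\nu_1\ge\nu_1$ variables.

Represent an assignment to a group by the vector in $\{0,1\}^\ell$ that marks the clauses it does not satisfy. Let $A_j$ be the set of distinct vectors of group $j\le k$. List the vectors of the last group as $\beta^0,\dots,\beta^N$, where $N=2^{\nu_2}-1$. The formula is satisfiable if and only if

$$\sum_c\beta^\tau_c\prod_{j=1}^k\gamma^j_c=0\tag{9}$$

for some $\tau$ and some $\gamma^1\in A_1,\dots,\gamma^k\in A_k$.

*Step 1: a quadratic function.* Introduce the following binary variables:

- *inputs* $v^0_{jc},v^1_{jc}$, for $j\le k$ and $c\le\ell$;
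- *gates* $g_{c\pi}$, for $c\le\ell$ and $\pi\in\{0,1\}^k$;
- chain variables $z_1,\dots,z_N$.

Let $\mathbf 1$ be the all-ones pattern, put $L=2^k\ell N+1$, and define

$$\begin{aligned}\Phi={}&-1+L\Big[\ell+\sum_{c,\pi}g_{c\pi}\Big(2k-1-2\sum_jv^{\pi_j}_{jc}\Big)\Big]+\sum_c\beta^0_cg_{c\mathbf 1}\\&+\sum_{i=1}^Nz_i\sum_c\Big(1-\sum_\pi g_{c\pi}+(\beta^i_c-\beta^{i-1}_c)g_{c\mathbf 1}\Big).\end{aligned}$$

Suppose that the inputs *encode* $\gamma^1,\dots,\gamma^k$, meaning that $v^1_{jc}=\gamma^j_c$ and $v^0_{jc}=1-\gamma^j_c$. Suppose also that $z$ is the indicator of the prefix $\{1,\dots,\tau\}$.

Within the square bracket, the coefficient of $g_{c\pi}$ is $-1$ for $\pi=(\gamma^1_c,\dots,\gamma^k_c)$ and at least $1$ for every other $\pi$. The bracket thus vanishes when exactly the gates with coefficient $-1$ are set to one. In that case the last sum telescopes, and $\Phi+1$ equals the left-hand side of (9). For any other choice of gates the bracket is at least one, so $\Phi\ge-1+L-2^k\ell N=0$. Hence some choice of gates gives $\Phi<0$ if and only if (9) holds.

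*Step 2: the graph.* Let $U$ consist of the inputs, the gates and two nodes $s,t$, and identify $z_i$ with chain node $i$. A node set $Y$ with $s\in Y$ and $t\notin Y$ gives values to the variables through its indicator $\chi$.

After collecting terms, every product of two variables in $\Phi$ has a nonpositive coefficient, and none involves two chain variables. For each term $-a\chi_v\chi_w$ with $a>0$, create an edge $vw$ of weight $a$. It contributes $a(\chi_v+\chi_w-2\chi_v\chi_w)$ to the cut, so the cut differs from $2\Phi$ by an affine function.

An edge $vt$ of weight $a$ contributes $a\chi_v$, and an edge $vs$ contributes $a(1-\chi_v)$. We use such edges to cancel the linear terms. We then add an edge $st$ so that the cut equals $2\Phi+\theta$, where $\theta$ is a polynomially bounded positive multiple of $2k$.

Finally, join each of the $2k\ell$ inputs to both $s$ and $t$ with additional weight $k\theta$. With $W=(2k^2\ell+1)\theta$, the resulting graph $\Gamma$ satisfies

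$$\operatorname{cut}(Y)=W+2\Phi(\chi)\qquad\text{whenever }s\in Y,\ t\notin Y.\tag{10}$$

*Step 3: the vectors.* Let $F=W/k-\ell\theta$, which is even and at least $\theta$. For each $j\le k$ and $\gamma\in A_j$, create a *main* vector $b$ with $b(s)=F$ and $b(t)=-F$. On the inputs of group $j$, it equals $\theta$ where the encoding of $\gamma$ has a one and $-\theta$ where it has a zero. It vanishes elsewhere.

Add two copies of $-b/2$ for every main vector $b$, and then zero vectors until $|Q|=3k2^{\nu_1}$. The hypotheses of Lemma 1 now hold.

A main vector has $b(Y)\le W/k$. Equality holds exactly when $s\in Y$, $t\notin Y$ and the inputs of its group encode its $\gamma$. Otherwise $b(Y)\le W/k-\theta$. Every other vector has value at most $W/(2k)\le W/k-\theta$ on every set.

*Step 4: the violated inequalities.* Suppose that (8) holds with $|D'|\le k$. If $Y$ does not separate $s$ from $t$, let $h$ be the number of inputs on the side opposite to them. Then $\operatorname{cut}(Y)\ge2k\theta h$. On the other hand, $|b_q(Y)|\le\theta h$ for every $q$, since $b_q$ sums to zero. This contradicts (8).

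Thus $Y$ separates $s$ from $t$, and the additional edges give $\operatorname{cut}(Y)\ge W-\theta$. By Step 3, the sum in (8) must consist of $k$ main vectors, each attaining $W/k$. They come from different groups, because the inputs of one group cannot encode two distinct vectors. In particular, $|D'|=k$ and $d_0\notin D'$. By (10), condition (8) now reads $\Phi<0$.

Lemma 1 and Step 1 therefore show that all MCCs with $|D'|<k$ hold, and that a violated $k$-MCC yields a solution of (9). Conversely, a solution of (9) gives $k$ main vectors and a set $Y$ that meets the chain in a prefix and satisfies (8). It thus gives a violated $k$-MCC.

*Step 5: the size.* We have $p=\Theta(2^{\nu_1})$, $n=\Theta(2^{\nu_2})$, $m=O(\ell n)$ and $\Lambda=n^{O(1)}$. The construction takes time $2^{\nu/(k\alpha+1)}\nu^{O(1)}$, and $p^km=2^\nu\nu^{O(1)}$. An algorithm as in the statement would therefore contradict SETH. $\square$

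### 3.2 Stronger families and half-integral points

Proposition 1 leaves two ways out. A larger family of inequalities can be easier to separate than a smaller one. Also, the violations in the proof are small, and one might choose to ignore them. We now show that neither option leads to near-linear time.

The next lemma uses layered graphs in which convexity forces certain paths to be straight. Such graphs come from lower bounds for shortcut sets (Hesse 2003), and ours is a variant of the threefold alternation product of Lu et al. (2022). We let every step of a straight path refute one truth assignment.

**Lemma 2.** *Given a CNF formula, one can construct in time $2^{8\nu/9}(\nu\ell)^{O(1)}$ an acyclic digraph $G$ and pairs of distinct nodes $(s_q,t_q)$, $q\in Q$, such that the formula is unsatisfiable if and only if $s_q$ reaches $t_q$ for every $q$.*

*Proof.* Pad $\nu$ to a multiple of 18, and put $B=2^{\nu/18}$ and $h=B^2$. Choose three groups of $\nu/18$ variables, and identify the assignments to each with $\{0,\dots,B-1\}$. The remaining variables have $B^{15}$ assignments. For $a\in\{0,\dots,B-1\}^3$, let $\hat a=(a_1,a_2,a_3,\|a\|^2)$. Define

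$$K_\kappa=\{z\in\mathbb Z^4:\ |z_1|,|z_2|,|z_3|\le\kappa B^3,\ |z_4|\le3\kappa B^4\},\qquad\kappa=1,2,3.$$

These sets have $\Theta(B^{13})$ elements, and $i\hat a\in K_1$ for $0\le i\le h$.

Create a *junction* $(i,z)$ for every $0\le i\le h$ and $z\in K_3$. Call it a *host* if $i<h$ and $z\in K_1$. There are at least $B^{15}$ hosts. Label them with assignments to the remaining variables, so that every such assignment occurs.

Introduce a dummy clause $0$ that nothing satisfies. Create nodes $(i,z,c,j)$ for $0\le i<h$, $z\in K_3$, $0\le c\le\ell$ and $0\le j\le3$. With $e_1,\dots,e_4$ the unit vectors, include the following arcs whenever both ends exist:

- $(i,z)\to(i,z,c,0)$, if $(i,z)$ is a host whose label does not satisfy $c\ge1$, or if it is not a host and $c=0$;
- $(i,z,c,j-1)\to(i,z+a_je_j+a_j^2e_4,c,j)$, for each assignment $a_j$ to group $j$ that does not satisfy $c$;
- $(i,z,c,3)\to(i+1,z)$.

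A junction $(i,z)$ reaches a junction $(i+1,z')$ exactly when $z'=z+\hat a$ for some $a$ and, if $(i,z)$ is a host, its label together with $a$ falsifies a clause of the formula. The intermediate positions lie coordinatewise between $z$ and $z'$, so they belong to $K_3$.

List the pairs $\big((0,z),(h,z+h\hat a)\big)$ for all $z\in K_2$ and all $a$. A path joining such a pair, with steps $a^1,\dots,a^h$, has $\sum_ia^i=ha$ and $\sum_i\|a^i\|^2=h\|a\|^2$. Hence $\sum_i\|a^i-a\|^2=0$, and every step equals $a$.

If the formula is unsatisfiable, all these straight paths exist, since they stay in $K_3$. If the label of a host $(i,z)$ together with $a$ satisfies the formula, then the listed pair that starts at $z-i\hat a\in K_2$ with direction $a$ is not joined. The numbers of nodes, arcs and pairs are $O(\ell B^{16})$, and $B^{16}=2^{8\nu/9}$. $\square$

**Proposition 2.** *Assume SETH, let $\varepsilon>0$, and consider points that satisfy (1)–(3) with $y=1$. No algorithm with running time $O(m^{9/8-\varepsilon})$ can*

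*(a) distinguish the points of $\mathcal Q$ from the points that violate a 1-MCC, or*

*(b) decide whether a point with entries in $\{0,\frac12,1\}$ violates a 1-MCC.*

*In particular, no family of valid inequalities that implies the 1-MCCs in the presence of (1)–(3) can be separated in this time.*

*Proof.* In each case we turn the output of Lemma 2 into a point, in linear time.

Every depot $d_e$ has a companion client $e^\circ$. Every node $v$ of $G$ becomes a client and has its own depot, with route $(d_v,v^\circ,v,d_v)$. There are also *auxiliary* depots $d_e$, with routes $(d_e,e^\circ,d_e)$. Let $R$ be the incidence vector of all these routes.

Let $Z$ be a circuit made of nodes of $G$ and of auxiliary depots, each depot being followed by its companion. Write $\Delta(Z)$ for the change in $R$ when $Z$ replaces the routes of these depots and each node of $G$ on $Z$ is skipped in its own route. This change preserves all degrees. For a path $P$ of $G$, possibly a single node, put $\Delta(e,P)=\Delta((d_e,e^\circ,P,d_e))$. Then $R+\Delta(e,P)\in\mathcal Q$.

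In both points below, the positive arcs between clients form an acyclic graph. Every nonempty $S\subseteq C$ then contains a client that receives nothing from $S$, so (3) follows from (2).

(a) Use the auxiliary depots $d_0$ and $d_q$, $q\in Q$. Let $E$ be the arc set of $G$ and $\delta=1/(|E|+2)$. Define

$$Z_q=(d_q,q^\circ,s_q,d_0,0^\circ,t_q,d_q),\qquad x=R+\delta\sum_{vw\in E}\Delta(0,vw)+\frac{\delta}{|Q|}\sum_q\Delta(Z_q).$$

The coefficients of the changes sum to less than one, so $x\ge0$.

Suppose that $s_q$ does not reach $t_q$. Then flow leaving $d_q$ can return only on the arc $(q^\circ,d_q)$, whose capacity is $1-\delta/|Q|$. Thus a 1-MCC is violated.

Suppose instead that every pair is joined by a path $P_q=(v_0,\dots,v_l)$. Comparing the two sides arc by arc gives

$$\Delta(Z_q)+\sum_{i=1}^l\Delta(0,v_{i-1}v_i)=\Delta(q,P_q)+\sum_{i=0}^l\Delta(0,v_i).$$

Use this identity to eliminate every $\Delta(Z_q)$ from $x$. Each arc lies on at most $|Q|$ of the paths, so all coefficients remain nonnegative. Their sum becomes $\delta(|E|+2)=1$. Hence $x\in\mathcal Q$.

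(b) We first modify $G$ without changing which pairs are joined. Replace each $s_q$ by a new node with one arc to the old one, and each $t_q$ by a new node with one arc from the old one. Use binary trees to reduce all in-degrees and out-degrees to at most two. Then add new nodes $\bar s_q,\bar t_q$ and arcs $(\bar s_q,s_q),(t_q,\bar t_q)$.

At every node, pair as many entering arcs with leaving arcs as possible. This partitions the arcs into paths. Every node lies on at most two of these paths, and each of $\bar s_q,s_q,t_q,\bar t_q$ lies on exactly one.

Use one auxiliary depot $d_{e(P)}$ for each path $P$, and three auxiliary depots $d_q,d_{q'},d_{q''}$ for each pair. Define

$$Z_q=(d_q,q^\circ,s_q,d_{q'},q'^{\circ},\bar s_q,\bar t_q,d_{q''},q''^{\circ},t_q,d_q),$$

$$x=R+\tfrac12\sum_P\Delta(e(P),P)+\tfrac12\sum_q\Delta(Z_q).$$

No arc of $R$ is removed by more than two changes, so $x$ is nonnegative and half-integral.

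A depot $d_v$ receives its unit of flow back through $v^\circ$ and $v$. Every auxiliary depot receives half a unit directly from its companion. The other half can follow $P$ for $d_{e(P)}$, the arc $(\bar s_q,s_q)$ for $d_{q'}$, and the arc $(t_q,\bar t_q)$ for $d_{q''}$.

For $d_q$, the other half must travel from $s_q$ to $t_q$. No arc of the form $(\bar s,\bar t)$ can help, since no arc leads from its head to a client. Hence all 1-MCCs hold if and only if every pair is joined in $G$.

In both cases $m\le2^{8\nu/9}\nu^{O(1)}$, so the stated running time would contradict SETH. The last claim follows from (a), since such a family is satisfied on $\mathcal Q$ and is violated whenever a 1-MCC is. $\square$

## 4 Separation of the Chain Barring Constraints

In this section $x\ge0$ satisfies (2) and (3), and we count arithmetic operations. Merge all depots into a root $r$. This gives an undirected graph $H$ on $C\cup\{r\}$, with weight $u_{ij}$ on edge $ij$ and weight $a_i=u(i,D)$ on edge $ir$. Edges of weight zero are omitted.

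For $S\subseteq C$, let $f(S)=2|S|-2x(S)$ be the weight of the edges leaving $S$. Constraints (3) state that every cut of $H$ has weight at least two.

A *triple* $(S,i,j)$ consists of a set $S\subseteq C$ with $|S|\ge3$ and two distinct clients in it. As in Belenguer et al. (2011), the best depot set for a triple is $D'=\{d:u_{dj}>u_{di}\}$. The violation of (6) is then

$$1+w(i,j)-f(S),\qquad\text{where }w(i,j)=\sum_{d\in D}\max(u_{di},u_{dj})\le a_i+a_j.\tag{11}$$

The *leak* of a triple is the set of edges leaving $S$ other than $ir$ and $jr$. By (11), the leak of a violated triple has weight less than one. This is less than half the weight of any cut, which is the fact that the algorithm exploits.

### 4.1 Trees that avoid the leak

A spanning tree of $H$, rooted at $r$, *fits* a triple if:

- no client in $S$ is joined to its parent by a leak edge, and
- at most one client outside $S$ has its parent in $S$.

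We find such a tree by sampling and packing, following the minimum cut method of Karger (1999, 2000). Cen et al. (2021) use the same approach with arborescences, and the packing step is the multiplicative weights method (Plotkin et al. 1995). Three published results are needed.

- A connected weighted graph on at most $n$ nodes has at most $n^{2s}$ cuts of weight at most $s$ times the minimum, for each integer $s\ge1$ (Karger & Stein 1996).
- If at least $\lambda$ arcs leave every nonempty node set that avoids $r$, then there are $\lambda$ arc-disjoint spanning arborescences directed towards $r$ (Edmonds 1973).
- A shortest spanning arborescence on $n'$ nodes and $M$ arcs can be found in $O(M+n'\log n')$ operations (Gabow et al. 1986).

**Lemma 3.** *In $O(m\log^3n)$ operations one can generate $O(\log n)$ random spanning trees of $H$ such that, for any fixed violated triple, one of them fits it with probability at least $1-1/n$.*

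*Proof.* Let $\rho$ be the least multiple of 10 with $\rho\ge2800\ln n$, and put $\lambda=1.9\rho$. Independently replace each edge of weight $\omega$ by $\lfloor\rho\omega\rfloor$ or $\lceil\rho\omega\rceil$ copies, with mean $\rho\omega$.

At most $n^{2s+2}$ cuts have weight in $[2s,2s+2)$. By the Chernoff bound, each of them receives fewer than $\lambda$ copies with probability at most $e^{-\rho s/400}\le n^{-7s}$. The leak receives more than $1.1\rho$ copies with probability at most $e^{-\rho/300}$. Except with probability $2n^{-3}+n^{-9}$, none of these events occurs, and we assume so from now on. If the sample is disconnected, the procedure simply stops.

Replace every copy by two opposite arcs. Since $H$ has total weight at most $2|C|$, this gives $M=O(m+|C|\log n)$ arcs. Give each arc length one. In each of $\kappa=\lceil400\lambda\ln M\rceil$ rounds, compute a shortest spanning arborescence directed towards $r$ and multiply the lengths of its arcs by $1.05$.

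By Edmonds' theorem, the chosen arborescence has at most a fraction $1/\lambda$ of the total length. An arc used in $\mu$ rounds therefore satisfies

$$1.05^\mu\le M(1+0.05/\lambda)^\kappa\le e^{0.0525\kappa/\lambda}.$$

As $\ln1.05\ge1/21$, this gives $\mu\le1.1025\kappa/\lambda$.

The leak arcs directed out of $S$ are thus used at most $1.1\rho\cdot1.1025\kappa/\lambda<0.64\kappa$ times in total. The same bound holds for those directed into $S$. Fewer than $0.64\kappa$ rounds use a leak arc out of $S$, and fewer than $0.32\kappa$ use two or more into $S$. At least 4% of the rounds consequently give a tree that fits.

Output the trees of $\lceil50\ln n\rceil$ rounds chosen independently at random. They all fail with probability at most $n^{-2}$, so the total failure probability is at most $1/n$. Since $\kappa=O(\log^2n)$ and $|C|\le m$, the operation count follows. $\square$

### 4.2 Searching one tree

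Fix a spanning tree, and let $T_v$ be the set of descendants of $v$, including $v$. A child $i$ of $r$ is a *head*, and $B_i=T_i$ is its *branch*. Put $Y_i=B_i$, and $Y_v=B_i\setminus T_v$ for $v\in B_i\setminus\{i\}$. The next lemma leaves only $O(|C|)$ pairs of clients to be examined.

**Lemma 4.** *If the tree fits a violated triple $(S,i,j)$, then, after possibly exchanging $i$ and $j$, one of the following holds.*

*(I) $i$ is a head, and $S=Y_v$ for some $v\in B_i$.*

*(II) $i$ and $j$ are heads, $S=B_j\cup Y_v$ for some $v\in B_i$ with $|Y_v|\ge2$, and $2u(B_j,B_i)>f(B_j)-a_j$.*

*(III) $i$ and $j$ are heads, $S=B_j\cup\{i\}$, and $2u(i,B_j)>2-a_i$.*

*For each head $j$, at most one other head $i$ satisfies the last inequality in (II). For each head $i$, at most one other head $j$ satisfies the inequality in (III).*

*Proof.* We first show that

$$f(X)\ge1+a_i\qquad\text{whenever }i\in X\subseteq C,\ |X|\ge2.\tag{12}$$

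Indeed, $f(X)=f(X\setminus\{i\})+2-2u(i,X\setminus\{i\})\ge4-2(2-a_i)=2a_i$. Averaging this with $f(X)\ge2$ gives (12).

By the first fitting condition, $S$ contains all client ancestors of its members, and every head in $S$ is $i$ or $j$. By the second, $S$ is the union of the branches of these heads, with at most one proper subtree removed. If $S$ contains only one head, we obtain (I).

Otherwise we may write $S=X\cup Y$, with $X=B_j$ and $Y=Y_v\subseteq B_i$. Let $\ell_X$ and $\ell_Y$ be the weights of the leak edges that meet $X$ and $Y$, respectively. Then $\ell_X+\ell_Y<1$, and

$$f(X)-a_j=u(X,Y)+\ell_X,\qquad f(Y)-a_i=u(X,Y)+\ell_Y.$$

If $|Y|\ge2$, then (12) gives $u(X,Y)\ge1-\ell_Y>\ell_X$. Hence $2u(B_j,B_i)\ge2u(X,Y)>f(X)-a_j$, which is (II).

If $Y=\{i\}$, then $|X|\ge2$. Applying (12) to $X$ and $j$ gives $u(X,i)>\ell_Y$, which yields (III).

The uniqueness claims follow from $\sum_{i\ne j}u(B_j,B_i)\le f(B_j)-a_j$ and $\sum_{j\ne i}u(i,B_j)\le2-a_i$. $\square$

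**Proposition 3.** *There is a randomized algorithm that, given $x\ge0$ satisfying (2) and (3), performs $O(m\log^3n)$ operations and returns only violated inequalities. If some inequality (6) or (7) is violated, it returns a most violated one with probability at least $1-1/n$.*

*Proof.* Since $w(i,j)=a_i+\sum_d\max(0,u_{dj}-u_{di})$, we can compute $w(i,j)$ with one dictionary lookup per depot adjacent to $j$. By symmetry, we may scan the depots adjacent to $i$ instead.

A violation of (7) requires $a_i+a_j+3u_{ij}>4$. As $a_j\le2-u_{ij}$, this implies $2u_{ij}>2-a_i=u(i,C)$. Each client $i$ therefore has at most one possible partner $j$, and (7) is handled in $O(m\log n)$ operations.

For (6), generate the trees of Lemma 3. It suffices to maximize (11) over the triples of types (I)–(III) in $O(m\log^2n)$ operations per tree.

We store a value at each client. A heavy-path decomposition with a segment tree allows us to add a constant along a tree path, or to find the minimum over a branch, in $O(\log^2n)$ operations (see Sleator & Tarjan 1983).

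Initialize the value of each $v\in B_i$ to $f(B_i)$. For every edge inside $B_i$, add its weight along the tree path between its ends, excluding their lowest common ancestor. For every edge with exactly one end $g$ in $B_i$, subtract its weight along the path from $g$ to $i$, excluding $i$. After these $O(m)$ updates, the value of each $v$ is $f(Y_v)$.

*Type (I).* For each head $i$ and each $j\in B_i\setminus\{i\}$, compute $w(i,j)$ by scanning the depots adjacent to $j$. In depth-first order, $Y_v\setminus\{i\}$ is the union of a prefix and a suffix of $B_i\setminus\{i\}$. Prefix and suffix maxima thus give the best $j$ in constant time for each $v$ with $|Y_v|\ge3$.

*Type (II).* Exclude the nodes $v$ with $|Y_v|=1$ from the minimum queries. For each head $j$, scan the edges that meet $B_j$ to find its only possible partner $i$, if there is one. Compute $w(i,j)$ from the depots adjacent to $j$. We have

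$$f(B_j\cup Y_v)=f(B_j)-2u(B_j,B_i)+f(Y_v)+2u(B_j,B_i\setminus Y_v).$$

For every edge from $B_j$ to a node $g\in B_i$, add twice its weight along the path from $g$ to $i$, excluding $i$. One minimum query over $B_i$ now gives the best $v$, after which we undo the additions. The branches are disjoint, so all heads together require $O(m)$ updates.

*Type (III).* For each head $i$, scan its edges to find its only possible partner $j$. If there is one and $|B_j|\ge2$, evaluate $f(B_j\cup\{i\})=f(B_j)+2-2u(i,B_j)$. Compute $w(i,j)$ from the depots adjacent to $i$.

Every candidate is evaluated exactly, and we return the best one if it is violated. Applying Lemmas 3 and 4 to a most violated triple gives the stated probability. $\square$

Constraints (3) can themselves be separated by one minimum cut computation in $H$, in randomized time $O(m\log^3n)$ (Karger 2000). For asymmetric costs, Bektaş et al. (2017) supplement the CBCs with the 1-MCCs that have $|S|=1$, and these can be checked arc by arc using (5). The entire chain barring formulation is therefore separable in randomized near-linear time.

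Proposition 3 uses only the values $u$ and makes no use of (1). It thus also applies to the undirected model, and to any number of vehicles per depot.

## 5 Conclusions

Under SETH, we have determined the worst-case cost of separating the $k$-MCCs at sparse points, for every fixed $k$, up to subpolynomial factors. The max-flow procedure with which they were introduced cannot be improved by a polynomial factor, even after every subtour and chain barring constraint has been enforced. The CBCs, which appeared to be the more expensive family, can be separated in near-linear time. Under the same hypothesis, no valid family that implies the 1-MCCs shares this property.

These are asymptotic statements. The constants in Lemma 3 are large, we have not implemented the algorithm, and the results do not contradict the running times reported by Bektaş et al. (2017).

Two questions remain. Proposition 1 does not exclude savings at dense points. We also do not know whether the exponent $9/8$ in Proposition 2 can be raised, or whether some valid family that implies the 1-MCCs can be separated in truly subquadratic time.
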